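# Choosing what to judge: the price of debiasing many automatic metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

An automatic metric used as a control variate makes human evaluation cheaper, but only as far as it correlates with human judgment. Combining $d$ metrics raises the correlation. However, once $d$ far exceeds the number $n$ of judgments, the coefficients cannot in general be learned. We show that the savings can be recovered without learning any coefficients, by choosing which $n$ of $N$ outputs to judge.

For jointly Gaussian metrics, as $n$ and $N/n$ grow, we determine the minimax mean squared error exactly. Of the variance that the metrics explain, a fraction $\theta$ remains, where $\theta-1-\log\theta=2n\log(N/n)/d$. An exactly unbiased, exponential-time estimator attains this value, and no adaptive or biased procedure improves on it. Each judgment therefore covers order $\log(N/n)$ metrics.

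Two further results assume a linear model, with error averaged over its coefficients. The same formula holds for independent sub-Gaussian metrics. On any fixed pool of whitened, nearly orthogonal metric vectors with comparable lengths, a polynomial-time unbiased estimator nearly matches the best combination when $d\ll n\log(N/n)$.

## 1 Introduction

Human judgments of generated text are expensive, and automatic metrics are cheap but biased. Chaganty, Mussmann and Liang (2018) combined the two with control variates and proved their estimator minimax optimal among unbiased ones. Their savings were only 7–13%, partly because each metric correlated weakly with human judgment.

One response is to use many metrics at once: overlap scores, embedding coordinates, or a language model's answers to a long rubric. The best linear combination may correlate far better than any single metric. But its coefficients depend on the system being evaluated, and fitting them uses up the judgments we hoped to save.

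*How many metrics can $n$ judgments exploit?* We show that the answer depends on a resource that the control variates estimator barely uses: the number $N$ of outputs that can be scored for free. If the judged outputs are close to the pool average on every metric, they are close on the best combination too, whatever it is.

Our main result makes this exact for jointly Gaussian metrics, as $n$ and $N/n$ grow. The human metric may be any function of the output with finite variance. The best possible data efficiency is

$$
\frac{1+\gamma}{1-(1-\theta)\rho^2+\gamma},
\qquad\text{where}\qquad
\theta-1-\log\theta=\frac{2n\log(N/n)}{d},\quad \theta\le 1 .
$$

Here $\rho$ is the correlation of the best combination and $\gamma$ is the normalized annotator variance. The formula of Chaganty et al. is the case $\theta=0$.

The optimum is attained by splitting the pool into balanced groups and judging one group at random. This is unbiased for every pool, while the matching lower bound covers biased and adaptive procedures. In the regime $d\asymp n\log(N/n)$, a random sample yields no savings in the worst case, whichever estimator is applied to it.

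Finding the best partition is costly, so we also give two fast procedures. A linear-time greedy rule obtains most of the gain for Gaussian metrics, but is unbiased only on average over the pool. A two-stage estimator is unbiased for every pool. Under a linear model, it handles $d\ll n\log(N/n)$ metrics whenever the pool passes a near-orthogonality check.

## 2 The cost of learning a combined metric

Suppose the human metric is a linear combination of $d$ standardized metrics, with independent Gaussian coefficients. Each judgment is a noisy linear measurement of the coefficient vector. After $n$ judgments, however they were chosen, at least $d-n$ directions remain unmeasured. So a learned metric recovers at most a fraction $n/d$ of the explainable variance.

Evaluation asks for less than learning does, since it needs only one average. There are about $(N/n)^n$ samples to choose from, and inspecting their metrics is free. The chance that a given sample has $\theta$ times the usual squared imbalance is about $\exp(-d(\theta-1-\log\theta)/2)$. Equating the two exponents suggests our formula.

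This calculation leaves three difficulties.

- The samples overlap, so a first-moment count does not show that a balanced one exists.
- Unbiasedness requires every output to be judged equally often, so one balanced sample is not enough.
- Balancing the linear part of the human metric might inflate the variance of its nonlinear part.

The next section resolves all three.

## 3 Statistical estimation with a chosen sample

A system produces a pool of i.i.d. outputs $z_1,\dots,z_N$, where $N=nM$ for an integer $M$. A judgment $Y(z)$ has mean $f(z)$, and judgments are independent given the outputs. We want to estimate

$$\mu=\frac1N\sum_{j=1}^N f(z_j).$$

Each output has a free vector of metrics $g(z)\in\mathbb R^d$, standardized to mean zero and identity covariance. In this section the metrics are jointly Gaussian, so $g(z)\sim\mathcal N(0,I_d)$. Define

$$
m=\mathbb E f(z),\qquad \sigma_f^2=\operatorname{Var}f(z),\qquad \sigma_a^2=\mathbb E\operatorname{Var}(Y(z)\mid z),\qquad \alpha=\operatorname{Cov}(f(z),g(z)).
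$$

The *explained* variance is $\sigma_e^2=\|\alpha\|^2$, and the *unexplained* variance is $\sigma_u^2=\sigma_f^2-\sigma_e^2$. Put $\rho=\sigma_e/\sigma_f$ and $\gamma=\sigma_a^2/\sigma_f^2$.

A *procedure* sees the $N$ metric vectors, requests at most $n$ judgments, and returns $\hat\mu$. It may randomize, adapt to earlier judgments, and judge an output repeatedly. It is *unbiased* if $\mathbb E[\hat\mu\mid\text{pool}]=\mu$ for every pool and every law of the judgments.

For lower bounds, fix $\sigma_a^2,\sigma_e^2\ge0$ and $\sigma_u^2>0$. Let $\mathcal P$ be the set of laws with Gaussian metrics whose annotator, explained and unexplained variances are at most these values. The direction of $\alpha$ is unknown.

### 3.1 Random samples

The sample mean has variance $(\sigma_a^2+\sigma_f^2)/n$. If $\alpha$ were known, control variates would reduce this to $(\sigma_a^2+\sigma_u^2)/n$, which we call the *oracle variance*. With many metrics, a random sample gets none of this reduction.

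**Proposition 3.1.** *Let $n,M\to\infty$ and $n/d\to0$. If the judged outputs are selected in advance, independently of the pool, then every estimator has*

$$\liminf\ \sup_{\mathcal P}\ n\,\mathbb E(\hat\mu-\mu)^2\ \ge\ \sigma_a^2+\sigma_u^2+\sigma_e^2 .$$

### 3.2 Partition estimator

Arrange the pool in $n$ rows of $M$ outputs. A *selection* takes one output from each row. A *partition* splits the pool into $M$ disjoint selections, called groups.

> **Algorithm 1: Partition estimator**
> 1. Compute the direction $\omega_j=g(z_j)/\|g(z_j)\|$ of every output.
> 2. Find a partition $G_1,\dots,G_M$ minimizing $\sum_k\big\|\sum_{j\in G_k}\omega_j\big\|^2$.
> 3. Choose a group uniformly at random and judge each of its outputs once.
> 4. Return the mean judgment.

We study the regime

$$
n\to\infty,\qquad M\to\infty,\qquad \frac{n\log M}{d}\to r. \tag{1}
$$

For $0\le r<\infty$, let $\theta(r)\in(0,1]$ solve $\theta-1-\log\theta=2r$.

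**Theorem 3.2.** *Let the metrics be Gaussian, assume (1) with $0<r<\infty$, and put $\theta=\theta(r)$.*

*(a) Algorithm 1 is unbiased. For every human metric and judgment law with finite variances,*

$$n\,\mathbb E(\hat\mu-\mu)^2\le\sigma_a^2+\sigma_u^2+\theta\,\sigma_e^2+o(1)\,\sigma_f^2,$$

*where the $o(1)$ depends only on $n$, $M$ and $d$.*

*(b) Every procedure, unbiased or not, satisfies*

$$\liminf\ \sup_{\mathcal P}\ n\,\mathbb E(\hat\mu-\mu)^2\ge\sigma_a^2+\sigma_u^2+\theta\,\sigma_e^2 .$$

*Part (b) also holds for $r=0$.*

Dividing the variance of the sample mean by this value gives the data efficiency stated in the introduction.

The theorem also settles the two extremes. If $d=o(n\log M)$, append independent Gaussian dummy metrics to reach any fixed $r$, and let $r$ grow slowly. Hence, when $\sigma_e>0$, **the oracle variance is asymptotically attainable over $\mathcal P$ if and only if $d=o(n\log(N/n))$.** If $d\gg n\log M$, the sample mean is asymptotically minimax.

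The main step is to show that the whole pool can be partitioned as well as its single best sample can be balanced. We construct a pool with a planted balanced partition and show that it has very few balanced selections. The pool therefore nearly determines the partition. An information identity then makes the planted pool close to a Gaussian one in relative entropy, and a transport inequality carries the partition across.

### 3.3 Using a chosen sample

Step 2 of Algorithm 1 is an exhaustive search. A much cheaper rule builds a single selection, one row at a time. In the first row it picks an output at random. In each later row it picks the output whose direction has the smallest inner product with the sum of the directions chosen so far. This takes $O(Nd)$ time.

**Proposition 3.3.** *Under the assumptions of Theorem 3.2, the mean judgment of the greedy selection satisfies $\mathbb E\hat\mu=\mathbb E\mu$ and*

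$$
n\,\mathbb E(\hat\mu-\mu)^2\le\sigma_a^2+\sigma_u^2+\theta_{\rm gr}\,\sigma_e^2+o(1)(\sigma_a^2+\sigma_f^2),
\qquad \theta_{\rm gr}=\frac{(1-\theta(2r))^2}{8r}.
$$

The table gives the limiting fraction of explained variance that remains.

| $r$ | 0.01 | 0.1 | 0.25 | 0.5 | 1 |
|---|---|---|---|---|---|
| Random sample, best estimator | 1 | 1 | 1 | 1 | 1 |
| Greedy selection | 0.82 | 0.53 | 0.35 | 0.22 | 0.12 |
| Optimal | 0.81 | 0.49 | 0.30 | 0.16 | 0.05 |

### 3.4 Discussion of assumptions

Algorithm 1 is unbiased whatever the metrics are; only its variance bound uses Gaussianity. The greedy rule needs more. Its unbiasedness is an average over pools and relies on the rotational symmetry of the metrics.

Some condition on the metrics is necessary. Let them be the standardized indicators of $d+1$ equal strata. Any weights $w_j$ that sum to one and are supported on $n$ outputs satisfy $\|\sum_j w_jg(z_j)\|^2\ge(d+1)/n-1$. A random sample has expected squared imbalance $d/n$. So choosing the sample removes at most a fraction $n/d$ of it, however large the pool.

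## 4 Beyond Gaussian metrics

For other metrics we bound the error under a *linear model*:

$$f(z_j)=m+\langle\alpha,g(z_j)\rangle+\zeta_j .$$

Here $m$ is arbitrary. The variables $\alpha,\zeta_1,\dots,\zeta_N$ have mean zero and are independent of each other and of the metrics. We assume $\mathbb E\alpha\alpha^\top=(\sigma_e^2/d)I$, $\operatorname{Var}\zeta_j=\sigma_u^2$, and judgment variance $\sigma_a^2$. Errors are averaged over $\alpha$ and $\zeta$. Unbiasedness will not depend on this model.

**Independent metrics.** The constant $\theta$ is not special to the Gaussian distribution.

**Theorem 4.1.** *Let the coordinates of $g(z)$ be independent and sub-Gaussian with a fixed constant. Assume (1) with $0<r<\infty$, and fix the three variances with $\sigma_u>0$. The minimax value of $n\,\mathbb E(\hat\mu-\mu)^2$ over linear models converges to $\sigma_a^2+\sigma_u^2+\theta(r)\sigma_e^2$. It is attained by Algorithm 1 with $g(z_j)$ in place of $\omega_j$.*

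**Fixed pools.** Now we make no distributional assumption on the metrics. Let $x_1,\dots,x_N\in\mathbb R^d$ be the metric vectors, whitened on the pool so that $\sum_jx_j=0$ and $\frac1N\sum_jx_jx_j^\top=I$. Write $K_{ij}=\langle x_i,x_j\rangle$.

The next estimator draws a random sample and then a second one designed to cancel the imbalance of the first.

> **Algorithm 2: Two-stage estimator**, with parameter $\delta\in[1/n,1/8]$
> 1. Set $n_2=\lceil\delta n\rceil$, $n_1=n-2n_2$ and $t=(1-\delta)/(\delta n_1)$.
> 2. Draw independent uniform samples $A$ and $C$, with replacement, of sizes $n_1$ and $n_2$.
> 3. Set $L_j=\prod_{i\in A}(1-tK_{ij})$ and $W=\frac1N\sum_j|L_j|$.
> 4. Draw a sample $B$ of size $n_2$, with replacement, with probabilities proportional to $|L_j|$.
> 5. Obtain one judgment for each draw and return
> $$\hat\mu=(1-\delta)\bar y_A+\delta\Big[\bar y_C+\frac{W}{n_2}\sum_{j\in B}\operatorname{sign}(L_j)\,(y_j-\bar y_C)\Big].$$

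If $W=0$, the last sum is omitted. The running time after whitening is $O(Nnd)$.

**Theorem 4.2.** *Algorithm 2 is unbiased on every whitened pool. Suppose also that $\log M\ge4$,*

$$
d\le\tfrac14\delta^2n\log M,\qquad \max_jK_{jj}\le2d,\qquad \max_{i\ne j}|K_{ij}|\le\frac{\delta d}{\log M}.
$$

*Then under the linear model, for an absolute constant $C_1$,*

$$n\,\mathbb E(\hat\mu-\mu)^2\le\sigma_a^2+\sigma_u^2+C_1\delta\,(\sigma_a^2+\sigma_f^2).$$

All three conditions can be checked before any judgment is bought.

## 5 Related work

Our starting point is Chaganty et al. (2018), whose optimality theorem treats one metric with a known coefficient. The same construction underlies prediction-powered inference (Angelopoulos et al., 2023), and Dorner et al. (2025) bound its savings for model judges. Lavenberg and Welch (1981), Zhang et al. (2019), Mou et al. (2022) and Mani et al. (2026) quantify the cost of learning the adjustment. In these results the judged outputs are sampled independently.

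Balancing a sample on covariates is an old idea. Methods include the cube method (Deville and Tillé, 2004), rerandomization (Morgan and Rubin, 2012), the Gram–Schmidt walk (Harshaw et al., 2024) and kernel thinning (Dwivedi and Mackey, 2024). Cytrynbaum (2026) gives experimental designs that reach an additive efficiency target with $d=o(n)$ covariates, up to logarithms. Turner et al. (2020) study splitting Gaussian vectors into two groups.

To our knowledge, this literature gives no guarantee of a constant-factor variance reduction for $d\gg n$ whitened covariates. The calculation in Section 2 is the large-deviation form of Morgan and Rubin's variance factor. Our contribution is to attain it on a finite pool with exactly equal inclusion probabilities, and to show that nothing beats it.

Several tools are borrowed. Partitioning into similar groups is known as anticlustering (Papenberg and Klau, 2021), and the greedy rule is a form of herding (Welling, 2009). Our lower bound uses the union bound familiar from restricted isometry constants (Blanchard et al., 2011). Comparing planted and random instances follows Achlioptas and Coja-Oghlan (2008). Conditioning before counting overlaps is used for sparse regression by Gamarnik and Zadik (2022) and Reeves et al. (2019). The weights in Algorithm 2 are Riesz products, used here as antithetic variates.

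## 6 Discussion

With a single metric, a pool much larger than the sample is all that control variates can use. With many metrics, a larger pool keeps helping. For Gaussian metrics, doubling the pool adds order $n$ to the number of metrics that can be exploited. These savings arise even when almost nothing about the combined metric can be learned, and unbiasedness costs nothing to first order.

Annotator variance still limits data efficiency to $(1+\gamma)/\gamma$, so better evaluation prompts remain necessary. Our exact constants are limits in $\log(N/n)$ and may be approached slowly, and we report no experiments.

The main open question is computational. As $r$ grows, the optimal fraction $\theta(r)$ decays exponentially, while the greedy fraction decays like $1/(8r)$. We do not know whether a polynomial-time procedure can close this gap.

## A Proofs

Let $X$ be the $N\times d$ matrix of metrics and $X_S$ its restriction to a set $S$ of outputs. For a selection $\tau$, put $U_\tau=n^{-1/2}\sum_{j\in\tau}x_j$. Under (1) with $r<\infty$, we have $n=o(d)$, $\log N=o(d)$ and $\binom Nn\le e^{(r+o(1))d}$.

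We use four standard facts.

- **(F1)** A 1-Lipschitz function of a standard Gaussian vector deviates from its mean by more than $t$ with probability at most $2e^{-t^2/2}$.
- **(F2)** If $Q$ is standard Gaussian, any law $P$ can be coupled with it so that the expected squared distance is at most $2\,\mathrm{KL}(P\|Q)$ (Talagrand, 1996).
- **(F3)** An $n\times d$ matrix with independent, centered, uniformly sub-Gaussian entries has operator norm at most $C(\sqrt n+\sqrt d+t)$ with probability at least $1-2e^{-t^2}$ (Vershynin, 2018, Theorem 4.4.5).
- **(F4)** Replacing independent variables by others with the same first two moments changes $\mathbb E\Phi$ by $O(\sum_j\sup|\partial_j^3\Phi|)$, if all third absolute moments are bounded (Chatterjee, 2006).

Under (1) with $r<\infty$, (F3) and a union bound show that with probability at least $1-e^{-d}$,

$$\max_{|S|=n}\|X_S\|_{\rm op}\le C\sqrt d. \tag{2}$$

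### A.1 Main theorem

Theorem 3.2 follows from four lemmas. The first finds a balanced partition. The next two convert balance into a variance bound for an arbitrary human metric. The last shows that better balance is impossible.

**Lemma A.1.** *Let $X$ be standard Gaussian and assume (1) with $0<r<\infty$. Define $F(X)^2$ as the minimum over partitions of $\sum_k\|U_{G_k}\|^2$. Then $\mathbb EF(X)^2\le(\theta+o(1))\,dM$.*

*Proof.* Put $u=1/\theta-1$, so that

$$2r=\log(1+u)-u\theta. \tag{3}$$

*Step 1: the planted pool.* Describe a partition $\Pi$ with labelled groups by one permutation of $[M]$ for each row, and draw it uniformly. Start with a standard Gaussian pool. In each group, multiply the mean vector by $\sqrt\theta$ and keep the deviations from the mean. Call the resulting law $P_\Pi$, its mixture over $\Pi$ $P$, and the standard Gaussian law $Q$.

Under $P_\Pi$, the vectors $T_k=U_{G_k}$ are i.i.d. $\mathcal N(0,\theta I)$, and $\mathrm{KL}(P_\Pi\|Q)=rdM$. Therefore

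$$
\mathrm{KL}(P\|Q)=rdM-I(\Pi;X)=rdM-n\log M!+H(\Pi\mid X).
$$

We have $n\log M!\ge nM(\log M-1)=(r-o(1))dM$. Subadditivity of entropy and symmetry among the groups give

$$\mathrm{KL}(P\|Q)\le o(dM)+M\,H(G_1\mid X). \tag{4}$$

*Step 2: few selections are balanced.* Fix a small $\varepsilon>0$ and let

$$\mathcal L(X)=\{\tau:\ \|U_\tau\|^2\le(\theta+\varepsilon)d\}.$$

We show that $|\mathcal L|\le e^{3u\varepsilon d}$ with probability tending to one under $P$. Condition on $\Pi$.

Let $\mathcal E$ be the event that $\|T_k\|^2\ge(1-\varepsilon)\theta d$ for all $k$, and $|\langle T_k,T_{k'}\rangle|\le\varepsilon d$ for all $k\ne k'$. Its probability tends to one because $\log M=o(d)$.

For a selection $\tau$, let $p_k=|\tau\cap G_k|/n$. Call $k$ *heavy* if $p_k\ge\varepsilon$, and set $s^2=\sum_{k\text{ heavy}}p_k^2$. Given the heavy $T_k$, the vector $U_\tau$ is $\mathcal N(b,vI)$, where

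$$
b=\sum_{k\text{ heavy}}p_kT_k,\qquad v=1-s^2-(1-\theta)\sum_{k\text{ not heavy}}p_k^2 .
$$

Thus $1-s^2-\varepsilon\le v\le1-s^2$. On $\mathcal E$ we have $\|b\|^2\ge(\theta s^2-2\varepsilon)d$. For $t\ge0$, conditionally on the heavy $T_k$,

$$\mathbb E\,e^{-t\|U_\tau\|^2/2}=(1+tv)^{-d/2}\exp\Big(-\frac{t\|b\|^2}{2(1+tv)}\Big).$$

Take $t=u/(1+s)$ and write $y=t(1-s^2)=u(1-s)$. Markov's inequality gives

$$
\Pr(\tau\in\mathcal L,\ \mathcal E)\le e^{-\frac d2(J-4u\varepsilon)},
\qquad J=\log(1+y)+\frac{t\theta s^2}{1+y}-t\theta .
$$

We claim that $J\ge2r(1-s)$. By (3) and $\theta=1/(1+u)$,

$$
J-2r(1-s)=\log(1+y)-(1-s)\log(1+u)-\frac{s}{1+s}\cdot\frac{s(1-s)u^2}{(1+u)(1+y)} .
$$

The difference of logarithms equals

$$
\int_0^u\frac{s(1-s)x}{(1+(1-s)x)(1+x)}\,dx\ \ge\ \frac12\cdot\frac{s(1-s)u^2}{(1+u)(1+y)} .
$$

Since $s/(1+s)\le1/2$, the claim follows.

Now classify selections by *pattern*. A pattern records the heavy groups and, for each row, which heavy group is used, if any. There are at most $(M+1)^{1/\varepsilon}(1+1/\varepsilon)^n=e^{o(d)}$ patterns.

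A pattern determines $s$. It contains at most $M^{n(1-s)}$ selections, because $\sum_{k\text{ heavy}}p_k\ge s$. Hence

$$
\mathbb E\big[|\mathcal L|\mathbf 1_{\mathcal E}\big]\le e^{o(d)}\max_{0\le s\le1}e^{(1-s)(n\log M-rd)+2u\varepsilon d}=e^{2u\varepsilon d+o(d)} .
$$

Markov's inequality gives the stated bound on $|\mathcal L|$.

*Step 3: transport.* With probability tending to one, $G_1\in\mathcal L$ and $|\mathcal L|\le e^{3u\varepsilon d}$. Conditioning on the indicator of this event,

$$H(G_1\mid X)\le\log2+3u\varepsilon d+o(1)\,n\log M .$$

As $\varepsilon$ is arbitrary, (4) yields $\mathrm{KL}(P\|Q)=o(dM)$.

For each partition, $(\sum_k\|U_{G_k}\|^2)^{1/2}$ is the norm of an orthogonal projection of $X$. So $F$ is 1-Lipschitz in the Frobenius norm. Also $\mathbb E_PF^2\le\theta dM$, by using the planted partition. Fact (F2) now gives

$$(\mathbb E_QF^2)^{1/2}\le\sqrt{\theta dM}+o(\sqrt{dM}).\qquad\square$$

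Write $\Omega_S$ for the matrix whose rows are the directions $\omega_j$, $j\in S$.

**Lemma A.2.** *Let $X$ be standard Gaussian and assume (1) with $r<\infty$. With probability $1-o(1/n)$, uniformly over sets $S$ of size $n$,*

$$\|\Omega_S-X_S/\sqrt d\|_{\rm op}=o(1),\qquad\|\Omega_S\Omega_S^\top-I\|_F^2=o(n).$$

*Proof.* By (F1), all $N$ rows have norm $\sqrt d+O(\sqrt{\log N})$ with probability $1-o(1/n)$. Together with (2), this gives the first claim.

Let $\phi(X_S)$ be the Frobenius distance from $X_S/\sqrt d$ to the set of matrices with orthonormal rows. Each singular value $x$ satisfies $|x-1|\le|x^2-1|$, so

$$\mathbb E\phi^2\le\mathbb E\|X_SX_S^\top/d-I\|_F^2=n(n+1)/d=o(n).$$

The function $\phi$ is $d^{-1/2}$-Lipschitz. By (F1) and a union bound, $\max_S\phi\le o(\sqrt n)+O(1)$ with probability $1-e^{-d}$.

So each $\Omega_S$ is within Frobenius distance $o(\sqrt n)$ of a matrix $O$ with orthonormal rows. Finally,

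$$\|\Omega_S\Omega_S^\top-I\|_F\le(\|\Omega_S\|_{\rm op}+1)\|\Omega_S-O\|_F=o(\sqrt n).\qquad\square$$

**Lemma A.3.** *Under the assumptions of Lemma A.2, let a selection $\tau$ depend only on the inner products of the directions and on independent randomness. Suppose $\mathbb E\|\sum_{j\in\tau}\omega_j\|^2\le(\beta+o(1))n$ for a constant $\beta$. Then its mean judgment has $\mathbb E\hat\mu=m$ and*

$$n\,\mathbb E(\hat\mu-m)^2\le\sigma_a^2+\sigma_u^2+\beta\sigma_e^2+o(1)\sigma_f^2 .$$

*Proof.* Rotating all directions preserves their law and leaves the selected indices unchanged. So the selected directions have a rotation-invariant joint law. Given all the directions, the outputs are independent, and each has its conditional law given its own direction. Each selected output therefore has the law of $z$, which gives $\mathbb E\hat\mu=m$.

With $h(\omega)=\mathbb E[f(z)\mid\omega]-m$, it also follows that

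$$
n\,\mathbb E(\hat\mu-m)^2=\sigma_a^2+\sigma_f^2+\frac1n\,\mathbb E\sum_{i\ne j\in\tau}h(\omega_i)h(\omega_j). \tag{5}
$$

Expand $h=\sum_{\ell\ge1}h_\ell$ in spherical harmonics. We use two classical formulas (Atkinson and Han, 2012, Chapter 2). For a rotation-invariant pair of directions with inner product $c$, the Funk–Hecke formula gives

$$\mathbb E[h(\omega)h(\omega')\mid c]=\sum_\ell\|h_\ell\|^2P_\ell(c).$$

Laplace's formula states that $P_\ell(c)=\mathbb E(c+\mathrm i\sqrt{1-c^2}\,V)^\ell$, where $V$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$. Thus $P_1(c)=c$, and $|P_\ell(c)|\le c^2+1/(d-1)$ for $\ell\ge2$.

The degree-one part of the last term of (5) is at most $\|h_1\|^2(\beta-1+o(1))$. The other degrees contribute at most

$$\sigma_f^2\Big(\frac1n\,\mathbb E\|\Omega_\tau\Omega_\tau^\top-I\|_F^2+\frac n{d-1}\Big)=o(1)\sigma_f^2 .$$

Here we use Lemma A.2, and the bound $n^2$ on its exceptional event.

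It remains to identify $\|h_1\|=\sqrt d\,\|\mathbb E[(f-m)\omega]\|$. We have

$$\alpha-\sqrt d\,\mathbb E[(f-m)\omega]=\mathbb E\big[(f-m)(\|g\|-\sqrt d)\,\omega\big].$$

The norm $\|g\|$ is independent of $\omega$, and $\mathbb E(\|g\|-\sqrt d)^2\le2$. By Cauchy–Schwarz in each direction, the right side has norm at most $\sigma_f\sqrt{2/d}$. Hence $\|h_1\|^2=\sigma_e^2+o(1)\sigma_f^2$. $\square$

**Lemma A.4.** *Let $X$ have independent, standardized, uniformly sub-Gaussian entries. Assume (1) with $r<\infty$, and fix $C_0\ge1$ and $\theta'<\theta(r)$. With probability tending to one, $n\|X^\top w\|^2\ge\theta'd$ for every $w$ with at most $n$ nonzero entries, $\sum_jw_j=1$ and $n\|w\|^2\le C_0$.*

*If the support lies in a fixed set of size $n$, this holds for every $\theta'<1$ whenever $n\to\infty$ and $n/d\to0$.*

*Proof.* Choose a positive $\theta''$ with $\theta'<\theta''<\theta(r)$, and put $u=1/\theta''-1$. Fix $w$.

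The entries with $|w_j|>n^{-3/4}$ have total absolute value at most $C_0n^{-1/4}$. The remaining entries therefore sum to $1-o(1)$, and their squares sum to at least $(1-o(1))/n$.

In each column of $X$, condition on the variables multiplied by the large entries, and use (F4) to replace the others by Gaussians. The error is $O(n^{-1/4})$, uniformly in the conditioning. For $G\sim\mathcal N(0,v)$ and any shift $b$, we have $\mathbb Ee^{-u(G+b)^2/2}\le(1+uv)^{-1/2}$. Hence each column $\ell$ satisfies

$$\mathbb E\exp\big(-un(X^\top w)_\ell^2/2\big)\le(1+u)^{-1/2}+o(1).$$

The columns are independent, so

$$\Pr\big(n\|X^\top w\|^2\le\theta''d\big)\le\exp\Big(-\frac d2\big(\theta''-1-\log\theta''-o(1)\big)\Big).$$

The rate in this bound strictly exceeds $r$.

On each support, take an $(\eta/\sqrt n)$-net of the allowed vectors, of size at most $(1+2\sqrt{C_0}/\eta)^n$. Together the nets have $e^{(r+o(1))d}$ points, so a union bound covers them all. By (2), moving to a net point changes $\sqrt n\|X^\top w\|$ by at most $C\eta\sqrt d$. Taking $\eta$ small proves the first statement.

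With a fixed support there are only $e^{o(d)}$ net points, and (F3) replaces (2). The same argument then works for every $\theta''<1$. $\square$

**Proof of Theorem 3.2(a).** Every output is judged with probability $1/M$, so Algorithm 1 is unbiased. Consequently $\mathbb E(\hat\mu-\mu)^2\le\mathbb E(\hat\mu-m)^2$.

Its objective depends only on inner products of directions, and we break ties at random. The objective is no larger than its value at the partition attaining $F(X)$. On the event of Lemma A.2, every group satisfies

$$n^{-1/2}\Big\|\sum_{j\in G_k}\omega_j\Big\|\le\|U_{G_k}\|/\sqrt d+o(1).$$

Off that event, the square of the left side is at most $n$. By Lemma A.1, the chosen group therefore has $\mathbb E\|\sum\omega_j\|^2\le(\theta+o(1))n$. Apply Lemma A.3. $\square$

**Proof of Theorem 3.2(b) and Proposition 3.1.** Fix $\varepsilon\in(0,1)$ and let $b^2=(1-\varepsilon)\sigma_e^2$. Take $f(z)=m+\langle\alpha,g(z)\rangle+\zeta$, where each output carries its own hidden $\zeta\sim\mathcal N(0,\sigma_u^2)$. Add $\mathcal N(0,\sigma_a^2)$ noise to each judgment. Use the independent priors $m\sim\mathcal N(0,1)$ and $\alpha\sim\mathcal N(0,b^2I/d)$. With prior probability tending to one, this law belongs to $\mathcal P$.

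We may assume that exactly $n$ judgments are requested. Each request depends on the unknowns only through earlier answers, so the posterior is the same as for a fixed design. In particular, the posterior of $m$ is Gaussian with variance $(1+1/V)^{-1}$, where

$$
V=\min_{\sum_iv_i=1}\Big(\sigma_a^2\|v\|^2+\sigma_u^2\|w\|^2+\frac{b^2}{d}\|X^\top w\|^2\Big).
$$

Here $v$ weights the $n$ judgments, and $w_j$ is the total weight on output $j$.

Both $\|v\|^2$ and $\|w\|^2$ are at least $1/n$. Let $C_0=1+\sigma_e^2/\sigma_u^2$. If $n\|w\|^2>C_0$, the middle term alone is at least $(\sigma_u^2+\sigma_e^2)/n$. Otherwise Lemma A.4 applies. So with probability tending to one, for every design,

$$nV\ge V_0:=\sigma_a^2+\sigma_u^2+\theta'b^2 .$$

Fix $D>0$. A Gaussian posterior's expected loss $\min\{n(\hat\mu-m)^2,D\}$ is minimized at its mean and increases with its variance. Hence, for a standard normal $G$,

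$$\liminf\ \mathbb E\min\{n(\hat\mu-m)^2,D\}\ge\mathbb E\min\{V_0G^2,D\}.$$

Since $n\,\mathbb E(\mu-m)^2=O(1/M)$, we may replace $m$ by $\mu$. The loss is bounded, so discarding the laws outside $\mathcal P$ changes it by $o(1)$. Now let $D\to\infty$, $\varepsilon\to0$ and $\theta'\to\theta(r)$.

For Proposition 3.1, condition on the selected set and use the last statement of Lemma A.4. $\square$

### A.2 Greedy selection

**Proof of Proposition 3.3.** Let $S_i$ be the sum of the first $i$ chosen directions, and put $s_i=\|S_i\|^2/n$. By symmetry,

$$s_{i+1}=s_i+\frac1n\big(1-2\xi_i\sqrt{s_i}\big),$$

where $\xi_i$ is independent of the past. It is distributed as $\sqrt n$ times the largest first coordinate among $M$ independent uniform unit vectors.

The maximum of $M$ standard normals is asymptotic to $\sqrt{2\log M}$, and the norms of $M$ Gaussian vectors are uniformly close to $\sqrt d$. With the sub-Gaussian tails of the sphere, this gives $\mathbb E\xi_i\to\sqrt{2r}$ and $\mathbb E\xi_i^2=O(1)$. Also $\mathbb Es_i\le1$, since $\mathbb E\xi_i\ge0$.

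Let $\bar s$ solve $\bar s'=1-2\sqrt{2r\bar s}$ with $\bar s(0)=0$, and put $e_i=s_i-\bar s(i/n)$. Then $e_{i+1}=e_i+\Delta_i/n$, where $\mathbb E\Delta_i^2=O(1)$ and, uniformly in $i$,

$$\mathbb E[\Delta_i\mid\text{past}]=-2\,\mathbb E\xi_i\,\big(\sqrt{s_i}-\sqrt{\bar s(i/n)}\big)+o(1).$$

The main term has the opposite sign to $e_i$, and $\mathbb E|e_i|\le2$. So $\mathbb Ee_{i+1}^2\le\mathbb Ee_i^2+o(1/n)$, and therefore $\mathbb Es_n\to\bar s(1)$.

Substituting $v=\sqrt{8r\bar s}$ and integrating gives $-v-\log(1-v)=4r$ at time one. Thus $v=1-\theta(2r)$ and $\bar s(1)=\theta_{\rm gr}$. Apply Lemma A.3, and use $n\,\mathbb E(\mu-m)^2=\sigma_f^2/M$ to replace $m$ by $\mu$. $\square$

### A.3 Independent metrics

**Proof of Theorem 4.1.** The proof of Theorem 3.2(b), with $\varepsilon=0$ and no laws discarded, gives the lower bound, because Lemma A.4 covers sub-Gaussian entries.

Under the linear model, the partition estimator satisfies

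$$n\,\mathbb E(\hat\mu-\mu)^2\le\sigma_a^2+\sigma_u^2+\sigma_e^2\,\frac{\mathbb EF(X)^2}{dM}.$$

It remains to extend Lemma A.1. Write $U_{k\ell}$ for coordinate $\ell$ of $U_{G_k}$. Let $\psi$ be smooth and bounded, with bounded derivatives, $0\le\psi(x)\le x^2$, and $\psi(x)=x^2$ on $[-D,D]$. Put $F_\psi=\min_\Pi\sum_{k,\ell}\psi(U_{k\ell})$.

For fixed $\kappa>0$, the soft minimum

$$-\kappa^{-1}\log\sum_\Pi\exp\Big(-\kappa\sum_{k,\ell}\psi(U_{k\ell})\Big)$$

is within $(r+o(1))dM/\kappa$ of $F_\psi$. Its third derivative in each of the $nMd$ entries is $O(n^{-3/2})$. By (F4), replacing the entries by Gaussians changes its expectation by $o(dM)$. Applying Lemma A.1 and letting $\kappa\to\infty$ gives $\mathbb EF_\psi\le(\theta+o(1))dM$.

To remove the truncation, choose a constant $c>0$ such that $\mathbb Ee^{2cU_{k\ell}^2}$ is uniformly bounded for each fixed partition. With $u=1/\theta-1$, define

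$$\varphi(x)=c\,(x^2-\psi(x))-\tfrac u2\psi(x).$$

The central limit theorem and uniform integrability give

$$\log\mathbb Ee^{\varphi(U_{k\ell})}\le-\tfrac12\log(1+u)+\varepsilon_D+o(1),$$

where $\varepsilon_D\to0$ as $D\to\infty$. For a fixed partition the $U_{k\ell}$ are independent. Summing exponential moments over partitions and using (3),

$$\mathbb E\max_\Pi\sum_{k,\ell}\varphi(U_{k\ell})\le\big(-u\theta/2+\varepsilon_D+o(1)\big)dM .$$

Evaluating at the minimizer of $F_\psi$ shows that it satisfies

$$c\,\mathbb E\sum_{k,\ell}\big(U_{k\ell}^2-\psi(U_{k\ell})\big)\le(\varepsilon_D+o(1))dM .$$

Hence $\mathbb EF^2\le(\theta+\varepsilon_D/c+o(1))dM$. Let $D\to\infty$. $\square$

### A.4 Fixed pools

**Proof of Theorem 4.2.** Whitening gives $\sum_iK_{ij}=0$ and $\frac1N\sum_iK_{ij}K_{ij'}=K_{jj'}$. Therefore

$$\mathbb EL_j=1,\qquad\mathbb EL_jL_{j'}=(1+t^2K_{jj'})^{n_1}. \tag{6}$$

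Write $\Lambda(h)=\frac1N\sum_jL_jh_j$ and $\hat\Lambda(h)=\frac W{n_2}\sum_{j\in B}\operatorname{sign}(L_j)h_j$. Then $\mathbb E[\hat\Lambda(h)\mid A]=\Lambda(h)$, and $\mathbb E\Lambda(h)$ is the pool mean of $h$. Since $C$ is independent of $(A,B)$, the estimator is unbiased.

*Setup.* The weights on the judgments sum to one, so we may take $m=0$. Then $\mathbb E\mu^2=\sigma_u^2/N$, and unbiasedness gives

$$\mathbb E(\hat\mu-\mu)^2=\mathbb E\hat\mu^2-\sigma_u^2/N. \tag{7}$$

Put $\Sigma=\sigma_a^2+\sigma_f^2$ and $\lambda=\frac14\log M\ge1$. We have $n_1\ge(1-4\delta)n\ge n/2$. The hypotheses imply

$$
n_1t^2\le\frac2{\delta^2n},\qquad n_1t^2d\le2\lambda,\qquad \mathbb EL_j^2\le M .
$$

For $i\ne j$, they also imply $t|K_{ij}|\le1$ and $n_1t^2|K_{ij}|\le2\delta$.

Decompose $\hat\mu=E_1+E_2+E_3$, where

$$
E_1=(1-\delta)\bar y_A+\delta\Lambda(f),\qquad E_2=\delta\big(\hat\Lambda(y)-\Lambda(f)\big),\qquad E_3=\delta\big(1-\hat\Lambda(1)\big)\bar y_C .
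$$

*The first term.* The matrix $H=K/N$ is the orthogonal projection onto the span of the metrics. Expanding the products,

$$\Lambda(f)=\mu-t\sum_{i\in A}(Hf)_i+R,$$

where $R$ collects the terms involving at least two draws. Since $\delta t=(1-\delta)/n_1$,

$$E_1=\frac{1-\delta}{n_1}\sum_{i\in A}\big(y_i-(Hf)_i\big)+\delta\mu+\delta R .$$

Because $H$ fixes the linear part of $f$, the first two terms together have second moment at most $\sigma_u^2/N+(\sigma_a^2+\sigma_u^2)/n_1$.

Each term of $R$ has mean zero in every draw that it involves. So $R$ is orthogonal to those two terms, and by (6),

$$
\mathbb ER^2=\frac1{N^2}\sum_{j,j'}\mathbb E[f_jf_{j'}]\,D_{jj'},\qquad D_{jj'}=(1+t^2K_{jj'})^{n_1}-1-n_1t^2K_{jj'} .
$$

On the diagonal, $0\le D_{jj}\le M$ and $\mathbb Ef_j^2\le2\sigma_f^2$. Off the diagonal, $|D_{jj'}|\le(n_1t^2K_{jj'})^2$ and $|\mathbb Ef_jf_{j'}|\le\sigma_e^2\delta/\lambda$. Using $N^{-2}\sum_{j,j'}K_{jj'}^2=d$,

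$$\delta^2\,\mathbb ER^2\le\frac{2\delta^2\sigma_f^2}n+\frac{4\delta\sigma_e^2}n .$$

Hence $\mathbb EE_1^2\le\sigma_u^2/N+(\sigma_a^2+\sigma_u^2)/n+O(\delta\Sigma/n)$.

*The other terms.* For $j\ne j'$, the product $(1-tK_{ij})(1-tK_{ij'})$ can be negative only when $i\in\{j,j'\}$. In that case its magnitude is at most $4td$. Therefore

$$\mathbb E|L_jL_{j'}|\le\big(1+t^2K_{jj'}+16td/N\big)^{n_1}\le\exp\big(2\delta+16\delta\lambda e^{-4\lambda}\big)\le2 .$$

Adding the diagonal terms gives $\mathbb EW^2\le3$.

Conditioning on $A$ and $f$ and then averaging gives $\mathbb EE_2^2\le2\delta^2\Sigma\,\mathbb EW^2/n_2=O(\delta\Sigma/n)$.

Next, $\hat\Lambda(1)$ has mean one, is bounded by $W$ in absolute value, and is independent of $\bar y_C$. So $\mathbb EE_3^2\le3\delta^2(\Sigma/n_2+\sigma_u^2/N)=O(\delta\Sigma/n)$.

*Cross terms.* Condition on $f$, on $A$ and on the judgments of $A$, which together determine $E_1$. The conditional mean of $E_2$ is zero. That of $E_3$ is $\delta(1-\Lambda(1))\mu$, whose second moment is at most $3\delta^2\sigma_u^2/N$. By Cauchy–Schwarz, all cross terms are $O(\delta\Sigma/n)$. Substituting into (7) completes the proof. $\square$
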